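# Contextual Experts With Corrective Labels: A Phase Transition in the Minimax Regret of Active Stream Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stream mining system consults $K$ classifiers whose accuracies are unknown $\alpha$-Hölder functions of a $D$-dimensional context. It sees a true label only if it pays a price $c$. Such a label, for instance a biopsy, also settles the case at hand, yet the usual regret still charges the system for its prediction on that case. We ask what the minimax regret becomes when this charge is removed. Its order in the horizon $T$ is $T^{D/(\alpha+D)}$ for $c<1/2$, $T^{(\alpha+D)/(2\alpha+D)}$ for $c=1/2$, and $T^{(2\alpha+D)/(3\alpha+D)}$ for $c>1/2$, with no logarithmic factors. One formula gives the joint dependence on $T$, $K$ and $c$ across the transition. It is tight up to constants, except in a narrow range of $K$ where it is tight up to $\ln\ln K$. Below the critical price, the cost of learning is linear in $K$ rather than logarithmic. For adversarial streams without contexts, we also find the exact leading constant below the critical price.**

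***Index Terms*— Stream mining, active learning, contextual experts, abstention, minimax regret.**

## I. Introduction

An image mining system (IMS) receives images one at a time, each with a context such as a patient record, and must learn which of its classifiers to trust in each context. Tekin and van der Schaar [1] formulated this problem with a price $c$ for each true label and a unit cost for each error. They obtained regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$ against the best context-dependent classifier.

Their motivating label is a surgical biopsy. They observe that a wrong prediction does not harm a patient who is then biopsied, and they report error rates with these patients excluded [1, Remark 2 and Sec. VI-C]. Their regret nevertheless counts these errors. We call a label *corrective* if it replaces the prediction, and ask: **what is the minimax regret with corrective labels?**

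The correction saves at most one unit per label, so it might seem to affect only constants. In fact it changes the exponent. For fixed $K$ and $c$ and large $T$, the minimax regret per image has the following order.

| Price | Regret per image |
|---|---|
| $c<1/2$ | $\left(\dfrac{K}{(1/2-c)\,T}\right)^{\alpha/(\alpha+D)}$ |
| $c=1/2$ | $\left(\dfrac{\ln K}{T}\right)^{\alpha/(2\alpha+D)}$ |
| $c>1/2$ | $\left(\dfrac{(c-1/2)\ln K}{T}\right)^{\alpha/(3\alpha+D)}$ |

The middle exponent is that of learning with free, noncorrective labels [2]. So if a biopsy costs less than half a misdiagnosis, the IMS can achieve lower worst-case regret than a system that receives every label for free after predicting.

The main contributions are:

- Upper and lower bounds that hold jointly in $T$, $K$ and $c$, including when $c\to1/2$ or $K$ grows with $T$ (Theorem 3).
- A purchase rule whose weight update interpolates between exponential weights and the log-barrier (Theorem 1).
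- An adaptive partition in which cells inherit weights from their parents. This removes a factor $\ln T$ from the cost of each cell (Theorem 2).
- The exact asymptotic regret for adversarial streams without contexts when $c<1/2$ (Theorem 4).

Section II reviews earlier work and Section III sets up the problem. Sections IV and V give the algorithms, and Section VI gives the lower bounds. Section VII treats the exact constant and the limitations, and Section VIII concludes.

## II. Related Work

### A. Related Work on Costly Labels

Label-efficient prediction [3] has regret of order $T^{2/3}$ when labels are priced. Castro, Hellström and van Erven [4] showed that exponential weights keeps its full-information guarantee if labels are requested with probability roughly proportional to the minority weight. Our analysis at $c=1/2$ uses the same variance cancellation.

With two constant classifiers and no context, our protocol is the spam game of partial monitoring [5]. Its regret against the best fixed action changes from $\sqrt T$ to $T^{2/3}$ at $c=1/2$. Contextual partial monitoring with general function classes is studied in [6].

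### B. Related Work on Abstention

A corrective label is an abstention [7] that also provides feedback. The closest result to ours is due to Neu and Zhivotovskiy [8]. They obtain regret $O(\ln K/(1-2c))$ against $K$ nonabstaining experts when *every* label is revealed. We borrow their device of abstaining with twice the minority weight.

Puchkin and Zhivotovskiy [9] and Zhu and Nowak [10] show that abstention permits polylogarithmic label complexity in batch active learning, where querying and abstaining are separate actions. Gangrade *et al.* [11] reveal labels only on abstention, as we do, but trade mistakes against abstentions relative to an error-free selective classifier.

Thus the threshold $1/2$ and the possibility of fast rates below it are known. What is new here, to our knowledge, is the minimax regret against the best classifier when abstention is the only source of labels. This includes the linear cost in $K$, the behavior across the transition, and the exact constant.

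### C. Related Work on Experts and Contextual Bandits

Uniform and adaptive partitions are standard [1], [12], as is log-barrier mirror descent [13]. Our inheritance step maintains two properties familiar from [14]: the weights have low regret, and good classifiers retain enough weight. The sparse lower-bound instance is a noisy star in the sense of [15]. The lower bound of Theorem 4 adapts the change of measure of Lai and Robbins [16].

## III. Problem Formulation

General notation is collected in Appendix A.

### A. System Model

There are $K\ge2$ classifiers. In slot $t=1,\dots,T$, the IMS sees a context $x_t\in[0,1]^D$, where $D\ge1$, and the binary predictions of all classifiers. It then takes one of two actions:

1. It *predicts*. It loses $1$ if it is wrong and $0$ otherwise, and receives no feedback.
2. It *buys* the label. It loses exactly $c$ and sees the label.

Put $\gamma=1/2-c$, $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\max(-\gamma,0)$.

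### B. Contexts, Labels and Accuracies

Given the contexts, the slots are independent, and the predictions and label in slot $t$ have an unknown joint law $J_{x_t}$. Let $\ell_t\in\{0,1\}^K$ be the vector of classifier errors. Let $\pi_f(x)$ be the accuracy of classifier $f$ under $J_x$. As in [1], only the accuracies are assumed to be smooth.

*Assumption 1:* For some $L>0$ and $\alpha\in(0,1]$, $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $f,x,x'$.

### C. The Benchmark and the Regret

Let $f^*(x)$ maximize $\pi_f(x)$, and put $\Delta_f(x)=\pi_{f^*(x)}(x)-\pi_f(x)$. We keep the benchmark of [1], so the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\text{loss of the IMS in slot }t-\big(1-\pi_{f^*(x_t)}(x_t)\big)\Big].$$

Let $R^*(T)$ be its minimax value over i.i.d. streams satisfying Assumption 1. Our upper bounds hold for every fixed context sequence. Our lower bounds use i.i.d. uniform contexts.

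Fix $c_0\in(0,1/4]$ and assume $c\ge c_0$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha,D,L,c_0$, and never on $T$, $K$ or $c$.

### D. The Cost of Learning

For $s>0$, define
$$k(s)=\frac{Ks}{s+\gamma_+},\qquad \Gamma(s)=\frac{s+\gamma_-}{s^2}\,\ln\big(1+k(s)\big).$$
The quantity $\Gamma(s)$ will measure the cost of getting within $s$ of the best classifier in one cell of a partition.

Since $\ln(1+k(s))$ is concave and nonnegative, $\Gamma$ is nonincreasing. Hence there is a unique $s_T>0$ with
$$Ts_T=s_T^{-D/\alpha}\,\Gamma(s_T).\tag{1}$$

## IV. Uniformly Partitioned Corrective Labeling

Both of our algorithms run the routine *Vote-or-Buy* (VoB) in each cell. Its parameters are $\eta\in[0,1/4]$, $\theta\in[0,1/2]$ and $\lambda\in(0,1]$, with $\eta+\theta>0$. Let
$$\psi''(z)=\frac1{z(\eta+\theta z)},\qquad B(v,w)=\sum_f\big[\psi(v_f)-\psi(w_f)-\psi'(w_f)(v_f-w_f)\big].$$
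Up to scaling and affine terms, $\psi$ is the negative Bose–Einstein entropy. The case $\theta=0$ gives exponential weights. The case $\eta=0$ gives the log-barrier, for which
$$B(v,w)=\frac1\theta\sum_f\varphi(v_f/w_f),\qquad \varphi(r)=r-1-\ln r.$$

```
Vote-or-Buy(η, θ, λ), with a positive probability vector w:
  Split the classifiers into two groups by their predictions.
  S = the group of smaller weight (possibly empty)
  q = w(S),  p = max(2q, 4η),  g = 0
  Do exactly one of the following:
    with probability 1-λ:     follow a classifier drawn from w
    with probability λ(1-p):  follow the weighted majority
    with probability λp:      buy the label
        Y = +1 if the majority is right, -1 otherwise
        g = (Y/p) · (indicator vector of S)
  w = the probability vector w' minimizing <w',g> + B(w',w)
```
Fig. 1. One slot of VoB.

*Uniformly Partitioned Corrective Labeling* (UPCL) takes a parameter $s\le1/4$. It divides $[0,1]^D$ into $\lceil s^{-1/\alpha}\rceil^D$ equal cubes. In each cube it runs VoB from uniform weights, with
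$$\eta=s,\qquad\theta=\gamma_+,\qquad\lambda=\frac{s}{s+\gamma_-}.$$

### A. Regret Bound for UPCL

The first lemma explains the transition. Each purchase saves $\gamma$ relative to randomized prediction, and adds $\theta/4$ to the estimation cost.

*Lemma 1:* Number the slots of one copy of VoB by $i=1,2,\dots$. Let $v$ be a probability vector determined before the first of them, with $B(v,w_1)<\infty$.

(a) The expected loss in slot $i$ is at most $\mathbb E[\langle w_i,\ell_i\rangle+\lambda(2\eta-\gamma p_i)]$.

(b) For every $j\ge0$,
$$\lambda\sum_{i\le j}\mathbb E\langle w_i-v,\ell_i\rangle+\mathbb EB(v,w_{j+1})\le \mathbb EB(v,w_1)+\lambda\sum_{i\le j}\mathbb E\Big[\frac\eta2+\frac{\theta p_i}4\Big].$$

*Proof:* Condition on the past and on the current predictions and label, and drop the index $i$. Let $\ell^\circ$ be the error of the majority, so that $\langle w,\ell\rangle=q+(1-2q)\ell^\circ$. Then
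$$pc+(1-p)\ell^\circ-\langle w,\ell\rangle=(p-2q)(\tfrac12-\ell^\circ)-\gamma p\le2\eta-\gamma p.$$
This proves (a).

For (b), note that $\mathbb Eg=\lambda(\ell-\ell^\circ\mathbf 1)$. The updated vector $w'$ is positive because $\psi'(0+)=-\infty$. Its optimality condition gives
$$\langle w-v,g\rangle=B(v,w)-B(v,w')+\big[\langle w-w',g\rangle-B(w',w)\big].$$

We bound the bracket one coordinate at a time. Put $h_f=w_f(\eta+\theta w_f)$ and $y=|g_f|h_f/w_f$. If $g_f\ne0$, then $y\le(\eta+\theta q)/p\le1/2$.

- If $w'_f\le w_f$, then $\psi''\ge1/h_f$ between these points. The coordinate contributes at most $g_f^2h_f/2$.
- If $w'_f=rw_f$ with $r>1$, then $\psi''(z)\ge w_f^2/(z^2h_f)$ between them. The coordinate contributes at most
$$\frac{w_f^2}{h_f}\big[y(r-1)-\varphi(r)\big]\le\frac{w_f^2}{h_f}\big[-y-\ln(1-y)\big]\le\frac{w_f^2}{h_f}y^2=g_f^2h_f.$$

The expectation of the bracket is therefore at most $\lambda q(\eta+\theta q)/p\le\lambda(\eta/2+\theta p/4)$. It is zero if $p=0$. Summing over the slots proves (b). ■

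*Lemma 2:* If $\eta>0$ and $w_1$ is uniform, then for every $f$,
$$B(e_f,w_1)\le\frac1\eta\Big[1+\ln\Big(1+\frac{K\eta}{\eta+\theta}\Big)\Big].$$

*Proof:* We may take $\psi'(z)=-\eta^{-1}\ln(\theta+\eta/z)$. Then
$$B(e_f,w_1)=\int_0^1[\psi'(z)-\psi'(z/K)]\,dz=\frac1\eta\int_0^1\ln\frac{\theta z+K\eta}{\theta z+\eta}\,dz.$$
Since $\theta z+\eta\ge z(\theta+\eta)$, the fraction is at most $z^{-1}(1+K\eta/(\eta+\theta))$. Integrating its logarithm gives the claim. ■

*Theorem 1:* If $s\le1/4$ and $k(s)\ge1$, then UPCL has regret
$$R(T)\lesssim Ts+s^{-D/\alpha}\Gamma(s).$$

*Proof:* In each cube, take $v=e_f$, where $f$ is optimal at the center. This classifier loses at most $2LD^{\alpha/2}s$ per slot to the benchmark.

By Lemma 1, the regret against $f$ is at most $B(e_f,w_1)/\lambda$ plus, for each slot, the expectation of
$$\eta/2+2\lambda\eta+(\theta/4-\lambda\gamma)p\le 7s/2.$$
Here the last term on the left is nonpositive if $\gamma\ge0$, and at most $\lambda\gamma_-\le s$ otherwise.

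Lemma 2 and $k(s)\ge1$ give $B(e_f,w_1)/\lambda\le\frac52\Gamma(s)$. There are at most $2^Ds^{-D/\alpha}$ cubes. ■

## V. Adaptively Partitioned Corrective Labeling

Theorem 1 does not cover $k(s)<1$, which is the fast phase. There a log-barrier started from uniform weights can pay about $(K/\gamma)\ln T$ in every cell, mostly to rediscover that bad classifiers are bad.

*Adaptively Partitioned Corrective Labeling* (APCL) avoids this cost by passing weights from each cell to its children. It requires $\gamma>0$ and does not need to know $T$ or $L$. Put
$$m_l=\lceil 2^{\alpha l}K/\gamma\rceil,\qquad A=2^{D+5}.$$

```
APCL:
  Start with the level-0 cell [0,1]^D and uniform weights.
  In each slot, run VoB(0, γ, 1) in the current cell containing x_t.
  When a level-l cell has served m_l slots:
    wbar = the average of the weight vectors used in those slots
    Split the cell into 2^D equal cubes of level l+1.
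    Start each child from w_f = 1 / (z + 1/(A·wbar_f)),
      where z > 0 makes these weights sum to one.
```
Fig. 2. Pseudocode of APCL.

The sum of the new weights decreases in $z$. It equals $A$ at $z=0$ and is less than $1$ at $z=K$. Hence the normalizer exists, and the inherited weights satisfy
$$w_f\le A\bar w_f,\qquad \frac1{w_f}\le K+\frac1{A\bar w_f}.\tag{2}$$

### A. Analysis of the Regret of APCL

Fix the context sequence. It determines the set $\mathcal C$ of cells created by time $T$ and the slots that each one serves. Put
$$\xi=2^{-2D-8},\qquad C_1=4LD^{\alpha/2}+\ln(1/\xi).$$

Consider a level-$l$ cell $P$ with initial weights $w_1$. Let $n_P$ be its expected number of purchases, and define
$$H_P=\sup_{x\in P}\mathbb E\Big[\frac1{\gamma\, w_{1,f^*(x)}}+\xi m_l\langle w_1,\Delta(x)\rangle\Big]+\frac{\gamma n_P}4+\frac{C_1K}\gamma.$$

*Lemma 3:* For every $x\in P$ and every $j\ge0$ not exceeding the number of slots served by $P$,
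$$\sum_{i\le j}\mathbb E\langle w_i,\Delta(x)\rangle\le H_P,\qquad \mathbb E\frac1{\gamma\, w_{j+1,f^*(x)}}\le8H_P.\tag{3}$$
The regret incurred in $P$ is at most $H_P+C_1K/\gamma-\gamma n_P$.

*Proof:* Write $f^*=f^*(x)$ and take $v=(1-\xi)e_{f^*}+\xi w_1$. We have $\varphi(\xi)\le\ln(1/\xi)$, and $\varphi(r)\le r$ for $r\ge1$. Therefore
$$\gamma B(v,w_1)\le K\ln(1/\xi)+1/w_{1,f^*}.$$
Also $\langle v,\Delta(x)\rangle=\xi\langle w_1,\Delta(x)\rangle$.

Put $\omega=2L(\sqrt D\,2^{-l})^\alpha$, so that $m_l\omega\le4LD^{\alpha/2}K/\gamma$. The vectors $w_i$ and $v$ are determined before slot $i$, so Assumption 1 gives
$$\mathbb E\langle w_i-v,\ell_i\rangle\ge\mathbb E\langle w_i-v,\Delta(x)\rangle-\omega.$$
Lemma 1(b) now yields
$$\sum_{i\le j}\mathbb E\langle w_i,\Delta(x)\rangle+\mathbb EB(v,w_{j+1})\le H_P.$$
Both terms on the left are nonnegative, which proves the first bound in (3).

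Since $\varphi(r)\ge r/2-1$ and $v_{f^*}\ge1/2$, we have $\gamma B(v,w)\ge1/(4w_{f^*})-1$. Together with $H_P\ge1/\gamma$, this proves the second bound.

Finally, by Lemma 1(a), the regret in $P$ is at most $\sum_i\mathbb E\langle w_i,\Delta(x_i)\rangle-\gamma n_P$. Replacing each $x_i$ by $x$ changes the sum by at most $m_l\omega$. ■

The next lemma shows that the $2^D$ children together inherit at most half of their parent's value of $H$.

*Lemma 4:* If $P'$ is a child of $P$, then
$$H_{P'}\le2^{-D-1}H_P+\frac{\gamma n_{P'}}4+\frac{(C_1+2)K}\gamma.$$
The root satisfies this bound without the first term.

*Proof:* Let $P$ have level $l$, and let $x\in P'$. By (3) and Jensen's inequality,
$$m_l\,\mathbb E\langle\bar w,\Delta(x)\rangle\le H_P,\qquad\mathbb E\frac1{\gamma\,\bar w_{f^*(x)}}\le8H_P.$$
By (2) and $m_{l+1}\le2m_l$, the expectation in the definition of $H_{P'}$ is at most
$$K/\gamma+(8/A+2\xi A)H_P=K/\gamma+2^{-D-1}H_P.$$
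At the root it is at most $K/\gamma+\xi m_0\le2K/\gamma$. ■

*Theorem 2:* If $c<1/2$, then APCL has regret $R(T)\le(3C_1+4)|\mathcal C|K/\gamma$. Consequently, for every $s\in(0,1]$,
$$R(T)\lesssim Ts+s^{-D/\alpha}K/\gamma.$$

*Proof:* Let $n=\sum_Pn_P$. Summing Lemma 4 over $\mathcal C$ and rearranging gives
$$\sum_PH_P\le\gamma n/2+2(C_1+2)|\mathcal C|K/\gamma.$$
Now sum the regret bounds of Lemma 3. The savings $-\gamma n$ absorb the term $\gamma n/2$, and the first claim follows.

Let $l_0\ge0$ be the least integer with $2^{-\alpha l_0}\le s$. At most $2^{l_0D}\le2^Ds^{-D/\alpha}$ cells have level below $l_0$. Every split cell of level at least $l_0$ has served at least $K/(\gamma s)$ slots. Hence
$$|\mathcal C|\le1+2^D\big(2^Ds^{-D/\alpha}+\gamma sT/K\big).\qquad■$$

*Remark 1:* For $c\le1/2$, both algorithms either buy the label or follow the weighted majority. They never issue a minority prediction in order to explore. This respects the concern about exploration on patients raised in [1, Sec. IV].

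## VI. Lower Bounds and the Minimax Regret

### A. The Hard Streams

Let $s\le s_0:=\min(1,L)/8$, and put
$$u=\max\{(1+c_0)\gamma_+,\,2s\},\qquad\delta=s/u,\qquad\kappa=u-\gamma.$$
Then $1-2u\ge c_0$ and $\delta\le1/2$. Treating $\gamma\ge0$ and $\gamma<0$ separately gives
$$\frac\kappa u\ge\frac{c_0}2\Big(1+\frac{\gamma_-}s\Big),\qquad \frac{k(s)}2\le K\delta\le2k(s).\tag{4}$$
We also have
$$I:=\mathrm{kl}(\tfrac12+u,\tfrac12-u)=2u\ln\frac{1+2u}{1-2u}\le \frac{8u^2}{c_0}.$$

Divide $[0,1]^D$ into $N\asymp s^{-D/\alpha}$ cubes of side $h=1/\lfloor\frac12(L/(4s))^{1/\alpha}\rfloor$. Let $\phi(x)\in[0,1]$ be $2/h$ times the distance from $x$ to the boundary of its cube.

Contexts are i.i.d. uniform. A slot is *active* with probability $\phi(x_t)$, and we tell the IMS whether it is. The probability of an active slot in a given cube is $\chi=1/((D+1)N)$.

Let $S_t$ now denote the set of classifiers predicting $1$. It is empty in inactive slots. In active slots it follows one of two designs.

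- *Sparse design.* There are $G=\min(K,\lfloor1/\delta\rfloor)\ge2$ candidates. Each is the only candidate in $S_t$ with probability $\delta$, and otherwise $S_t$ is empty. Any remaining classifiers copy the first candidate.
- *Dense design.* All $K$ classifiers are candidates, and each belongs to $S_t$ independently with probability $\delta$.

Each cube has a hidden candidate $\sigma$, drawn uniformly and independently of the other cubes. The label is the prediction of $\sigma$, flipped with probability $1/2-u$.

Thus $\sigma$ has accuracy $1/2+u$. The accuracy of any other classifier is lower by $\phi(x)$ times a number in $[0,4s]$ that is constant on the cube. The function $\phi$ is $(2/h)$-Lipschitz and vanishes on cube boundaries. Hence the accuracies have Hölder constant at most $4s(2/h)^\alpha\le L$.

Relative to $\sigma$, a purchase costs $\kappa$, a disagreeing prediction costs $2u$, and an agreeing prediction costs $0$. All three costs are nonnegative, so we may bound each cube separately.

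### B. The Regret in One Cube

Fix a cube. Let $r$ be the regret in its active slots, averaged over the hidden candidates, and let $n$ be the number of purchases in those slots. Let $\nu_t$ be the posterior of its $\sigma$ before slot $t$.

Write $\mathbb P_f$ for the law of the observations given $\sigma=f$. Write $\mathbb Q$ for their law when every label in this cube is $1$ with probability $1/2-u$. These laws differ only at purchases in this cube with $f\in S_t$. Each such purchase contributes divergence $I$ in either direction.

*Lemma 5:* We have $r\ge\kappa\,\mathbb En$ and
$$r\ge\frac{c_0s\chi}4\sum_{t=1}^T\mathbb E\big[1-\|\nu_t\|^2\big].\tag{5}$$
In particular, $r\gtrsim Ts/N$ if $\mathbb E\nu_t(\sigma)\le3/4$ for all $t\le T$.

*Proof:* The first bound counts only the purchases.

The current context and predictions carry no information about $\sigma$. By (4), every action in an active slot therefore has posterior cost at least $\frac{c_0u}2\nu_t(S_t)(1-\nu_t(S_t))$. In both designs, distinct candidates satisfy $\Pr(f\in S_t,\,f'\notin S_t)\ge\delta/2$. Averaging over $S_t$ proves (5).

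The last claim follows from $\mathbb E\|\nu_t\|^2=\mathbb E\nu_t(\sigma)$. ■

*Lemma 6:* In the sparse design, $r\gtrsim\min\{Ts/N,\ \kappa G/u^2\}$.

*Proof:* Put $n_1=G/(32I)$. We may assume $r\le\kappa n_1/8$, so that $\Pr(n>n_1)\le1/8$.

The number $\mathbb E\nu_t(\sigma)$ is the probability that a draw from $\nu_t$ equals $\sigma$. Halt the process, without making this draw, just before a purchase that would take the count above $n_1$. For the halted process,
$$\sum_{f\le G}\mathrm{KL}(\mathbb Q\|\mathbb P_f)\le In_1.$$
By the inequalities of Pinsker and Jensen, its draw is correct with probability at most $1/G+\sqrt{In_1/(2G)}\le5/8$. Adding the probability of halting gives $\mathbb E\nu_t(\sigma)\le3/4$, and Lemma 5 applies. ■

In the dense design, the IMS can wait for slots in which $S_t$ has unusually large posterior mass. The next proof shows that the regret accumulated while waiting offsets this advantage.

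*Lemma 7:* Let $b=\delta/\ln(e/\delta)$, and suppose $\ln(Kb)\ge8$. In the dense design,
$$r\gtrsim\min\Big\{\frac{Ts}N,\ \frac{\kappa\ln(Kb)}{\delta u^2}\Big\}.$$

*Proof:* Call $f$ *light* at time $t$ if $\nu_t(f)\le b$. Let $\tau$ be the first $t\le T$ at which $\sigma$ is not light, with $\tau=T+1$ if there is none. Let $n'$ count the purchases in the cube at times $t<\tau$ with $\sigma\in S_t$.

We first bound $\mathbb En'$. Let $a_t$ be the posterior mass of the light candidates. Let $W_t$ be the mass of the light candidates in $S_t$, with $W_t=0$ outside the active slots of the cube. Conditioning on what the IMS knows when it buys gives
$$\mathbb En'\le4\delta\,\mathbb En+\sum_t\mathbb E(W_t-4\delta)_+.$$

Given the past and an active slot in the cube, $W_t$ is a sum of independent terms in $[0,b]$ with total mean at most $\delta$. Hence
$$\mathbb E(W_t-4\delta)_+\le b\,\mathbb Ee^{(W_t-4\delta)/b}\le b\,e^{(e-5)\delta/b}\le\delta^3.$$
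This conditional expectation vanishes unless $a_t>4\delta$. It is therefore at most $\delta^2a_t\le2\delta^2(1-\|\nu_t\|^2)$, where we used $b\le1/2$. By (5),
$$\sum_t\mathbb E(W_t-4\delta)_+\le\frac{8\delta r}{c_0u}.$$
If $\gamma\le0$, then $\delta=1/2$ and this sum is zero. Otherwise $\kappa\le u$. In both cases,
$$\mathbb En'\le(4+8/c_0)\,\delta r/\kappa.\tag{6}$$

Next, let $\Lambda_t(f)=d\mathbb P_f/d\mathbb Q$ on the observations before slot $t$, and let $\bar\Lambda_t$ be its average over $f$. Then $K\nu_t(f)=\Lambda_t(f)/\bar\Lambda_t$, and $\mathbb E\ln\Lambda_\tau(\sigma)=I\,\mathbb En'$.

The process $1/\bar\Lambda_t$ is a martingale under the mixture law, and $1/(K\nu_t(f))$ is a martingale under $\mathbb P_f$. Both are positive and start at $1$. By Ville's inequality, the logarithm of the supremum of each has expectation at most $1$. It follows that
$$\Pr(\tau\le T)\ln(Kb)-1\le\mathbb E\ln\big(K\nu_\tau(\sigma)\big)\le I\,\mathbb En'+1.$$

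If $I\,\mathbb En'>\frac14\ln(Kb)$, then (6) gives the second term of the minimum. Otherwise $\Pr(\tau\le T)\le1/2$. Then $\mathbb E\nu_t(\sigma)\le(1+b)/2\le3/4$ for all $t\le T$, and Lemma 5 gives the first term. ■

### C. The Minimax Regret

*Theorem 3:* Let $s_T$ solve (1). Put $\zeta=\ln\ln(16K)$ if $1<k(s_T)<\ln^2K$, and $\zeta=1$ otherwise. For all $T\ge1$, $K\ge2$ and $c\ge c_0$,
$$\frac{T\min(s_T,1)}{\zeta}\ \lesssim\ R^*(T)\ \lesssim\ T\min(s_T,1).$$

*Proof:* We begin with the upper bound. If $s_T>1/4$, following any fixed classifier suffices. If $s_T\le1/4$ and $k(s_T)\ge1$, apply Theorem 1. If $k(s_T)<1$, then $\gamma>s_T$ and $\Gamma(s_T)\ge K\ln2/(2\gamma)$, so Theorem 2 applies.

For the lower bound, take $s=\min(s_T,s_0)$ and $k=k(s)$. By (4),
$$\frac\kappa{\delta u^2}\gtrsim\frac{s+\gamma_-}{s^2},\qquad G\delta\ge\frac{\min(k,1)}4.$$
Summing Lemma 6 over the cubes gives
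$$R^*(T)\gtrsim\min\Big\{Ts,\ s^{-D/\alpha}\,\Gamma(s)\,\frac{\min(k,1)}{\ln(1+k)}\Big\}.\tag{7}$$
The last fraction is bounded below by a constant when $k\le k_0:=16e^{16}$. It is $\gtrsim1/\ln\ln(16K)$ when $k<\ln^2K$.

If $k\ge\max(k_0,\ln^2K)$, then $K\delta\ge1$, so $\ln(e/\delta)\le1+\ln K\le2\sqrt k$. Hence $Kb\ge\sqrt k/4\ge e^8$. Lemma 7 then gives (7) without the last fraction.

Since $s\le s_T$, we have $s^{-D/\alpha}\Gamma(s)\ge Ts$. This proves the claim when $s_T\le s_0$. When $s_T>s_0$, we have $k\ge Ks_0$. The inequality $k<\ln^2K$ then forces $K$ to be bounded, so $R^*(T)\gtrsim T$ in every case. ■

*Remark 2:* The table in Section I follows by solving (1) with
$$\Gamma(s)\asymp\begin{cases}K/\gamma,&\gamma\ge Ks,\\ (\ln K)/s,&|\gamma|\le s,\\ |\gamma|(\ln K)/s^2,&\gamma\le-s.\end{cases}$$
For fixed $K$, the critical window around $c=1/2$ has width of order $T^{-\alpha/(2\alpha+D)}$.

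*Remark 3:* The first row of the table holds while $K\lesssim\gamma T^{\alpha/(2\alpha+D)}$. For larger ensembles, the regret returns to the critical rate, up to a power of $\ln K$. Enlarging the ensemble improves the benchmark [1, Remark 4], but it can eliminate the fast phase.

## VII. Discussion

### A. The Exact Constant Without Contexts

Suppose there is no context, and an adversary may choose the predictions and label in each slot after seeing the earlier actions of the IMS. Define the regret as the largest expected excess loss over a fixed classifier. Let $V(T)$ be its minimax value.

*Theorem 4:* Let $0<c<1/2$, and let $\theta_c$ be the positive root of $e^{\theta c}+e^{-\theta(1-c)}=2$. Then
$$V(T)\le\frac{K-1}{\theta_c}\ln T+1\quad\text{for all }T,\qquad\lim_{T\to\infty}\frac{V(T)}{\ln T}=\frac{K-1}{\theta_c}.$$

*Proof:* The left side of the defining equation is strictly convex and unbounded, equals $2$ at zero, and has negative slope there. So the root exists and is unique. Write $\theta=\theta_c$ and
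$$\beta=e^{\theta c}-1=1-e^{-\theta(1-c)}\in(0,1).$$

*Upper bound.* For $X\in\mathbb R^K$, let
$$\Phi(X)=\min_w\Big\{\langle w,X\rangle-\frac1\theta\sum_f\ln(Kw_f)\Big\},$$
where $w$ ranges over positive probability vectors. If $w$ is the minimizer, the objective at $w'$ equals $\Phi(X)+\theta^{-1}\sum_f\varphi(w'_f/w_f)$. Minimizing over each coordinate separately gives
$$\Phi(X+g)-\Phi(X)\ge\frac1\theta\sum_f\ln(1+\theta w_fg_f),\tag{8}$$
whenever the logarithms are defined.

The IMS uses the minimizer $w$ at the sum $X$ of its past loss estimates. With $S,q,Y,\ell^\circ$ as in Section IV, it buys with probability $p=\min(1,\theta q/\beta)$ and otherwise follows the majority. Its estimate is $\ell^\circ\mathbf 1$, plus $Y\mathbf 1_S/p$ if it buys. This estimate is unbiased for $\ell$. The unobserved term $\ell^\circ\mathbf 1$ does not affect $w$, so the rule can be implemented.

In each slot, $\Phi$ increases by at least the loss of the IMS:

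- Without a purchase, it increases by $\ell^\circ$.
- With a purchase and $p<1$, (8) and concavity bound the increase below by
$$\ell^\circ+\frac1\theta\sum_{f\in S}\ln\Big(1+\beta Y\frac{w_f}q\Big)\ge\ell^\circ+\frac{\ln(1+\beta Y)}\theta=c.$$
- With $p=1$, the estimate equals $\ell$, and the wrong classifiers have weight at least $q\ge\beta/\theta$. By (8), the increase is at least $\theta^{-1}\ln(1+\beta)=c$.

Since $\Phi(0)=0$, the total loss is at most the final value of $\Phi$. Evaluate its objective at $(1-1/T)e_f+\mathbf 1/(KT)$ and take expectations to obtain the bound.

*Lower bound.* It suffices to consider algorithms with worst-case regret $O(\ln T)$. Put $\mu=(1-\beta)/2$. The definition of $\beta$ gives $\mathrm{kl}(\mu,1/2)=\theta(c-\mu)$, so $\mu<c$.

Let the slots cycle through types $1,\dots,K-1$. In a slot of type $f$, only classifier $f$ predicts $1$. Call a purchase or a prediction of $1$ a *deviation*. Let $E_f$ be the event that fewer than $M=\lceil\ln^2T\rceil$ deviations occur in slots of type $f$.

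Under $\mathbb Q$, the labels are independent and equal $1$ with probability $\mu$. Every deviation costs at least $c-\mu$ relative to classifier $K$. By Markov's inequality, $\mathbb Q(E_f)\to1$.

Fix $\epsilon\in(0,1/2)$. Under $\mathbb P_f$, labels of type $f$ equal $1$ with probability $1/2+\epsilon$ until $M$ deviations of that type have occurred. Afterwards they always equal $1$. Other labels are as under $\mathbb Q$.

Relative to classifier $f$, only those first $M$ deviations can have negative expected cost. Each prediction of $0$ in a slot of type $f$ before the change costs $2\epsilon$. The regret under $\mathbb P_f$ is therefore at least
$$2\epsilon\big(\lfloor T/(K-1)\rfloor-M\big)\,\mathbb P_f(E_f)-M.$$
Hence $\mathbb P_f(E_f)\le T^{-1+o(1)}$.

Let $n_f$ count the purchases of type $f$. Apply the data-processing inequality to the observations stopped at the $M$th deviation of that type:
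$$\mathbb E_{\mathbb Q}[n_f]\,\mathrm{kl}(\mu,\tfrac12+\epsilon)\ge\mathbb Q(E_f)\ln\frac1{\mathbb P_f(E_f)}-\ln2\ge(1-o(1))\ln T.$$
The regret under $\mathbb Q$ is at least $(c-\mu)\sum_f\mathbb E_{\mathbb Q}n_f$. Let $T\to\infty$ and then $\epsilon\to0$. ■

As $c\uparrow1/2$, $\theta_c\sim8\gamma$. Revealing labels only on purchase therefore raises the adversarial regret from $O((\ln K)/\gamma)$ in [8] to about $(K-1)(\ln T)/(8\gamma)$.

### B. Limitations

We have not removed the factor $\ln\ln K$ in the range $1<k(s_T)<\ln^2K$. The lower bound of Theorem 3 is not uniform as $c\to0$, and the constant in Theorem 4 is established only against adaptive adversaries.

As in [1] and [8], the benchmark never buys a label or abstains. The fast rates are relative to that benchmark, and we make no such claim against one that can also buy.

## VIII. Conclusion

When a purchased label also settles the current case, the minimax regret of contextual experts has three phases, separated by half the cost of an error. Above this price, the exponent obtained in [1] is optimal. At this price, the exponent is that of free labels. Below it, the regret has order $T^{D/(\alpha+D)}$, and the cost of learning in a cell grows linearly with the number of classifiers.

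## Appendix A: Notation

The norm $\|\cdot\|$ is Euclidean. The vector $e_f$ is the $f$th unit vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_S$ is the indicator vector of $S$. We write $w(S)=\sum_{f\in S}w_f$ and $z_+=\max(z,0)$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{kl}(a,b)$ is the relative entropy between Bernoulli laws with means $a$ and $b$. Ville's inequality states that a nonnegative martingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$.
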